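\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\GGG}{\mathcal{G}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\boldsymbol{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The strongly Rayleigh threshold of the Conway--Maxwell multivariate Bernoulli distribution in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
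The $d$-dimensional Conway--Maxwell multivariate Bernoulli distribution with dependence parameter $\nu$ is known to be strongly Rayleigh when $\nu=1$ or $\nu\ge2$. We prove that, in every dimension, the property already holds for $\nu\ge\frac4\pi\arctan\sqrt{2d}$. For all sufficiently large $d$, we prove that it holds if and only if $\nu=1$ or $\nu\ge\nu_d$, for a threshold satisfying $2-\nu_d\sim\frac2\pi\sqrt{5(\log d)/d}$. For fixed $\nu\in(1,2)$, we also count, up to a bounded error, the real zeros of the generating function of the sum of the components. Their proportion tends to $\max\{2\nu-3,0\}$.
\end{abstract}

\section{Introduction}

In this paper, we ask for which parameters the Conway--Maxwell multivariate Bernoulli distribution $\text{CMMB}_d(r,\nu)$ of a given dimension $d$ has the strongly Rayleigh (SR) property. This is the exchangeable Bernoulli distribution whose sum has the Conway--Maxwell-binomial distribution $\text{CMB}_d(r,\nu)$ (see \citealp{kadane2016}). The question amounts to deciding when the polynomial $\sum_k\binom dk^\nu z^k$ has only real zeros.

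\citet{cossette2026} prove the SR property for positive integers $\nu$, and they show that for $d=4$ it fails when $1<\nu<1.1477\ldots$. Confirming a conjecture of \citet{jalowy2025}, \citet{km2026} prove that the zeros are real for every real $\nu\ge2$. They also prove that, for fixed $\nu\in(1,2)$, the number of non-real zeros tends to infinity with $d$. These results identify the values of $\nu$ that work in all dimensions simultaneously. They do not say which $\nu\in(1,2)$ work in a given dimension, nor whether these values form an interval.

We first prove that, for every $d$, the SR property holds whenever $\nu\ge\frac4\pi\arctan\sqrt{2d}$, a number smaller than $2$. Our main result, Theorem~\ref{thm:main}, then gives a necessary and sufficient condition for all sufficiently large $d$: the SR property holds if and only if $\nu=1$ or $\nu\ge\nu_d$, where
\[
\nu_d=2-\frac2\pi\sqrt{\frac{5\log d+9\log\log d+\log(5\pi^2/1024)+o(1)}{d}}.
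\]
We do not compute the dimension from which this characterization applies. Finally, for fixed $\nu\in(1,2)$, we find the number of real zeros up to a bounded error. It is bounded if $\nu<3/2$, and it is $(2\nu-3)d$ plus explicit logarithmic terms otherwise.

Two earlier ideas enter the proofs. The bound valid in every dimension refines the argument of \citet{km2026}, who exclude double zeros through the sign of one quadratic integral; we compare three such integrals. The other results use the contour integral and saddle point approach by which \citet[Chapter~6]{debruijn1958} treated the point $z=-1$ for fixed real $\nu$ and found a change of behaviour at $\nu=3/2$. We need estimates that are uniform in $z$ and $\nu$ and that also cover derivatives.

Section~\ref{sec:prelim} fixes the notation and collects some facts on polynomials with real zeros. The results on the SR property are proved in Section~\ref{sec:main}. Section~\ref{sec:ext} counts the real zeros and treats more than two categories.

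\section{Definitions and preliminaries}\label{sec:prelim}

\subsection{The Conway--Maxwell families}

Throughout, $d\ge2$, $r\in(0,1)$ and $\nu\in\RR$. We write $W\sim\text{CMB}_d(r,\nu)$ if
\[
\PP(W=k)\ \propto\ \binom dk^{\nu}r^k(1-r)^{d-k},\qquad k\in\{0,\dots,d\},
\]
and $\II\sim\text{CMMB}_d(r,\nu)$ if $\II$ is an exchangeable $d$-dimensional Bernoulli vector whose sum is distributed as $W$. The probability generating function (pgf) of $W$ is a constant multiple of $\GGG_{d,\nu}(rz/(1-r))$, where
\[
\GGG_{d,\nu}(z)=\sum_{k=0}^d\binom dk^\nu z^k .
\]
The real zeros of $\GGG_{d,\nu}$ are negative. Since $\GGG_{d,\nu}(z)=z^d\GGG_{d,\nu}(1/z)$, it is enough to study those in $[-1,0)$. By dominated convergence, if $d\to\infty$ and $\nu\to\nu_0>1$, then
\begin{equation}\label{eq:leroy}
\GGG_{d,\nu}\Big(\frac{z}{(d+1)^\nu}\Big)\longrightarrow\sum_{k=0}^\infty\frac{z^k}{(k!)^{\nu_0}}
\end{equation}
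locally uniformly in $\mathbb C$. The limit is called the Le Roy function.

\subsection{The strongly Rayleigh property and hyperbolic polynomials}

\begin{definition}
A Bernoulli vector, or a random variable with values in $\{0,\dots,d\}$, is SR if its pgf is stable, that is, non-zero whenever all its arguments have positive imaginary part.
\end{definition}

A real univariate polynomial is stable exactly when all its zeros are real, and it is then called hyperbolic. By Theorem~3.8 in \citet{bbl2009}, an exchangeable Bernoulli vector is SR if and only if its sum is. Hence, as observed by \citet{cossette2026}, each of $W$ and $\II$ is SR if and only if $\nu$ belongs to
\[
\SSS_d=\{\nu\in\RR:\ \GGG_{d,\nu}\text{ is hyperbolic}\},
\]
whatever the value of $r$.

We use the Schur--Szeg\H{o} theorem \citep{szego1922}: if $\sum_k\binom dka_kz^k$ and $\sum_k\binom dkb_kz^k$ each have $d$ negative zeros, then so does their composition $\sum_k\binom dka_kb_kz^k$.

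\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item[(i)] $\SSS_d$ is a closed subset of $[1,\infty)$ containing $1$.
\item[(ii)] If $\nu,\nu'\in\SSS_d$, then $\nu+\nu'-1\in\SSS_d$.
\item[(iii)] If $\nu\in\SSS_d$, then $\log|\GGG_{d,\nu}|$ is concave on every real interval free of zeros.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $\GGG_{d,1}(z)=(1+z)^d$, and $\SSS_d$ is closed by continuity of the zeros. If $\nu\in\SSS_d$, then $\GGG_{d,\nu}(z)=\prod_j(z+x_j)$, where the $x_j$ are positive with product $1$ and sum $d^\nu$. This gives (iii), and also $d^\nu\ge d$ by the inequality of arithmetic and geometric means. Part (ii) follows from the Schur--Szeg\H{o} theorem.
\end{proof}

\section{The threshold for the SR property}\label{sec:main}

We begin with the bound that holds in every dimension. Let
\[
\bar\nu_d=\frac4\pi\arctan\sqrt{2d}\in(1,2),
\qquad
Q_{d,\mu}(x)=\sum_{k=0}^d\binom dk\frac{(-x)^k}{(k!)^\mu}.
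\]
The case $\mu\ge1$ of the next proposition is due to \citet{km2026}. So are the identity \eqref{eq:ode}, the continuity argument, and the passage from $Q_{d,\mu}$ to $\GGG_{d,\mu+1}$.

\begin{proposition}\label{prop:alld}
If $\mu\ge\bar\nu_d-1$, then $Q_{d,\mu}$ has $d$ positive zeros. Consequently, $[\bar\nu_d,\infty)\subset\SSS_d$.
\end{proposition}
\begin{proof}
Let $0<\mu<2$ and suppose that $x_0>0$ is a multiple zero of $Q_{d,\mu}$. We show that $\mu<\bar\nu_d-1$. Write
\[
q(u)=Q_{d,\mu}(x_0e^u)=\sum_{k=0}^dc_ke^{ku},
\qquad
h_a(u)=\sum_{k=1}^dk^{a+1}c_ke^{ku}.
\]
Then $q(0)=q'(0)=0$ and $h_a'=h_{a+1}$. The recurrence $k^{\mu+1}c_k=x_0(k-1-d)c_{k-1}$ gives
\begin{equation}\label{eq:ode}
h_\mu=x_0e^u(q'-d\,q).
\end{equation}
The rational function $g(z)=\sum_{k\ge1}kc_k/(k-z)$ is non-zero, and it is $O(|z|^{-2})$ at infinity because $q'(0)=0$. Therefore,
\[
M(a)=\frac1{2\pi}\int_\RR|\xi|^a|g(i\xi)|^2\dd\xi\in(0,\infty),\qquad -1<a<3.
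\]
Closing the contour in the right half-plane, we find
\[
\cos\Big(\frac{\pi a}2\Big)M(a)
=\frac1{2\pi i}\int_{-i\infty}^{i\infty}z^ag(z)g(-z)\dd z
=\sum_{j,k\ge1}\frac{jc_j\,k^{a+1}c_k}{j+k}
=\int_{-\infty}^0q'h_a\dd u .
\]
Put $X=\int_{-\infty}^0e^uq'^2\dd u$ and $Y=\int_{-\infty}^0e^uq^2\dd u$. Integration by parts on $(-\infty,0]$ gives $\int e^uqq'=-Y/2$, $\int e^uq'q''=-X/2$ and $\int q'h_{\mu-1}=-\int qh_\mu$. Taking $a=\mu-1,\mu,\mu+1$ and using \eqref{eq:ode}, we obtain
\begin{align*}
\sin(\pi\mu/2)\,M(\mu-1)&=x_0\big(d+\tfrac12\big)Y,\\
\cos(\pi\mu/2)\,M(\mu)&=x_0\big(X+\tfrac d2Y\big),\\
\sin(\pi\mu/2)\,M(\mu+1)&=x_0\big((d-\tfrac12)X-\tfrac d2Y\big).
\end{align*}
The second identity forces $\mu<1$. By the Cauchy--Schwarz inequality, $M(\mu)^2<M(\mu-1)M(\mu+1)$. With $U=X+\frac d2Y$ and $V=\frac d2(d+\frac12)Y$, this reads
\[
\tan^2\Big(\frac{\pi\mu}2\Big)U^2<\frac2d\,V\Big(\big(d-\tfrac12\big)U-V\Big)\le\frac{(2d-1)^2}{8d}\,U^2 .
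\]
Since $(2d-1)/\sqrt{8d}=\tan(\pi(\bar\nu_d-1)/2)$, we get $\mu<\bar\nu_d-1$.

The Laguerre polynomial $Q_{d,1}$ has $d$ simple positive zeros. As $\mu$ varies in $[\bar\nu_d-1,2)$, the real polynomial $Q_{d,\mu}$ keeps degree $d$, has no zero in $(-\infty,0]$, and has no multiple positive zero. It therefore keeps $d$ positive zeros. Composing $Q_{d,\mu}(-z)$ with $Q_{d,1}(-z)$ raises $\mu$ by one, which covers $\mu\ge2$. Finally, the composition of $Q_{d,\mu}(-z)$ with $z^dQ_{d,\mu}(-1/z)$ is $(d!)^{-\mu}\GGG_{d,\mu+1}(z)$.
\end{proof}

\begin{example}
For every $r$, the distribution $\text{CMMB}_d(r,\nu)$ is SR for $\nu\ge1.568$ if $d=4$, for $\nu\ge1.706$ if $d=9$, and for $\nu\ge1.911$ if $d=100$.
\end{example}

To find where the property is lost, we need a precise description of $\GGG_{d,\nu}$ on $[-1,0)$. For $1<\nu\le2$ and $0<y\le1$, set
\[
N=d+1,\quad t=Ny,\quad \alpha=\frac\pi\nu,\quad \zeta=ye^{i\alpha},\quad
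\kappa=\frac{e^{i\alpha}}{1+\zeta},\quad \lambda=\frac{\log(1+\zeta)}y-i\alpha\kappa ,
\]
and
\[
F_j=t^{-j}\sum_{k=0}^d(-1)^kk^j\binom dk^\nu y^{\nu k},\qquad j=0,1,2.
\]
Thus $F_0=\GGG_{d,\nu}(-y^\nu)$ and $t^jF_j=(\nu^{-1}y\,\partial_y)^jF_0$. The derivative $\partial_\nu F_0$ is taken at fixed $y$. We compare these quantities with an oscillating term and a non-oscillating one,
\[
Z=\frac2{\sqrt\nu}(2\pi t)^{(1-\nu)/2}e^{i\alpha/2}(1+\zeta)^{\nu N-1},
\qquad
R=\frac{\Gamma(\nu)\,|\sin\pi\nu|}{\pi(\nu t\log t)^\nu}.
\]
Terms of these two types occur in the asymptotics of the Le Roy function; see \citet{gerhold2012} and \citet{boudabsa2021}. For fixed $d$ and $\nu$, we have
\begin{equation}\label{eq:dlogZ}
\frac{\mathrm d}{\mathrm dt}\log Z=\Big(\nu-\frac1N\Big)\kappa+\frac{1-\nu}{2t},
\qquad
\kappa=\frac{y+e^{i\alpha}}{|1+\zeta|^2}.
\end{equation}
Since $\sin\alpha\le|1+\zeta|\le2$, both $|\kappa|$ and $\Im\kappa$ lie between positive constants when $\nu$ stays away from $1$.

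\begin{lemma}\label{lem:asym}
Fix $\eta\in(0,1)$ and let $\Delta=(|Z|+R)/\log t$. There is $T=T(\eta)$ such that, uniformly in $d$, $\nu\in[1+\eta,2]$ and $y\in(0,1]$ with $t>T$,
\begin{align*}
F_0&=\Im Z-R-(-1)^dy^{\nu N}R+O(\Delta),\\
F_j&=\Im(\kappa^jZ)-(-1)^dy^{\nu N}R+O(\Delta),\qquad j=1,2,\\
t^{-1}\partial_\nu F_0&=\Im(\lambda Z)+O(\Delta).
\end{align*}
\end{lemma}
\begin{proof}
All constants are positive and depend only on $\eta$; those denoted by $c$ and $C$ may change from line to line. By continuity, we may assume $y<1$.

\emph{Step 1: an integral representation.} The function
\[
b(s)=\log\Gamma(N)-\log\Gamma(s+1)-\log\Gamma(N-s)+s\log y
\]
is holomorphic off $(-\infty,-1]\cup[N,\infty)$ and real on $(-1,N)$. Put $K(s)=-e^{\nu b(s)}/\sin\pi s$, and let $m(s)$ be one of $1$, $s/t$, $s^2/t^2$, $b(s)/t$. By the residue theorem and symmetry under conjugation, the four quantities in the statement are
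\begin{equation}\label{eq:rep}
\sum_{k=0}^d(-1)^km(k)e^{\nu b(k)}=\Im\int_{-1}^Nm(s)K(s)\dd s,
\end{equation}
where the path lies in the upper half-plane. Since $\nu>1$, the integrand extends continuously to the upper sides of the two cuts, and the path may run along them.

Let $p=(s+\frac12)/N$, with $\Im p\ge0$, and
\[
\phi(p)=-p\log p-(1-p)\log(1-p)+p\log\zeta .
\]
Put $\chi=0$ if $0\le\Re p\le1$ and $\chi=1$ otherwise. Stirling's formula, together with the reflection formula when $\chi=1$, gives
\begin{align}
b(s)&=N(\phi(p)-i\alpha p)-\tfrac12\log(2\pi t)+\chi\log(1-e^{2\pi is})+\theta,\label{eq:b}\\
K(s)&=2(2\pi t)^{-\nu/2}e^{\nu N\phi(p)}(1-e^{2\pi is})^{\chi\nu-1}e^{\nu\theta},\label{eq:K}
\end{align}
where $|\theta|\le CN^{-1}(1+|p|^{-1}+|1-p|^{-1})$. Suppose that $p$ is bounded, that $N|p|\ge1$ and $N|1-p|\ge1$, and that either $\chi=1$ or $\Im s\ge1$. Then
\begin{equation}\label{eq:bound}
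|m(s)K(s)|\le C(1+|p|/y)^2\,t^{-\nu/2}e^{\nu N\Re\phi(p)} .
\end{equation}
For $m=b/t$, this uses $\phi(p)-i\alpha p=-p\log(p/y)+O(|p|)$ and the boundedness of $(1-e^{2\pi is})^{\nu-1}\log(1-e^{2\pi is})$.

\emph{Step 2: the path.} With $w=p/(1-p)$, we have $\phi'(p)=\log\zeta-\log w$, so that
\begin{equation}\label{eq:dphi}
\mathrm d\Re\phi=\log(y/|w|)\dd\Re p+(\arg w-\alpha)\dd\Im p .
\end{equation}
The saddle point is $p_*=\zeta/(1+\zeta)=y\kappa$, where $\phi(p_*)=\log(1+\zeta)$. The set $D_1=\{|w|\le y\}$ is a disc whose boundary contains $p_*$ and $p_1=-y/(1-y)$. The set $D_2=\{\Im p>0,\ \arg w\le\alpha\}$ is a circular segment over $[0,1]$ whose arc contains $p_*$ and $p_2=\frac12+\frac i2\tan\frac\alpha2$. The two differences
\[
p_*-p_1=\frac{y(1+e^{i\alpha})}{(1-y)(1+\zeta)},
\qquad
p_2-p_*=\frac{(1-y)e^{i\alpha}}{(1+e^{i\alpha})(1+\zeta)}
\]
have the same argument $\omega=\frac\alpha2-\arg(1+\zeta)\in(0,\frac\pi2)$, and $\tan\omega=\frac{1-y}{1+y}\tan\frac\alpha2$. Thus $p_1,p_*,p_2$ lie on a line, which meets $D_1$ exactly in $[p_1,p_*]$ and $D_2$ exactly in $[p_*,p_2]$.

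Choose a constant $B\ge3$ with $D_2\subset\{|p|\le B-1\}$, and put $q_0=\min\{B,y/(1-y)\}$, so that $y\le q_0\le Cy$. Consider the broken line that goes from $p_1$ to $p_2$ and then horizontally to the right. Let $\CCC$ be its part over $[-q_0,B]$, joined to $-q_0$ and to $B$ by vertical segments. By \eqref{eq:dphi}, $\Re\phi$ increases along $\CCC$ up to $p_*$ and decreases afterwards. The path crosses the imaginary axis at height $\frac y{1+y}\tan\frac\alpha2\ge\frac y2$. On $\CCC$ we therefore have $|p|\ge y/4$ and $|1-p|\ge1/2$, and also $\Im s\ge t/2$ when $\chi=0$. Hence \eqref{eq:bound} holds on $\CCC$.

We claim that
\begin{equation}\label{eq:descent}
\Re\big(\phi(p)-\phi(p_*)\big)\le-c\min\big\{|p-p_*|^2/y,\ |p-p_*|\big\},\qquad p\in\CCC .
\end{equation}
In a disc $|p-p_*|\le c_1y$ with $c_1$ small, we have $\Im p\ge cy$ and
\begin{equation}\label{eq:taylor}
\phi(p)-\phi(p_*)=-\frac{(1+\zeta)^2}{2\zeta}(p-p_*)^2+O\big(|p-p_*|^3/y^2\big).
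\end{equation}
The quadratic term is real and negative on the line through $p_1$ and $p_2$. If the horizontal piece meets the disc, then $1-y=O(c_1)$, and on that piece $0\le\arg(p-p_*)\le\omega=O(c_1)$. So \eqref{eq:descent} holds in the disc when $c_1$ is small enough. Next, since $\CCC$ is bounded, there is $C_1$ such that $|w|\ge2y$ at the points of $\CCC$ with $\Re p\ge C_1y$. Outside the disc, monotonicity and \eqref{eq:dphi} then give
\[
\Re\big(\phi(p)-\phi(p_*)\big)\le-cy-(\Re p-C_1y)_+\log2 .
\]
As $|p-p_*|\le C(y+(\Re p)_+)$ on $\CCC$, the claim follows.

In \eqref{eq:rep}, we go from $s=-1$ along the left cut to $p=-q_0$, follow $\CCC$, and return along the right cut to $s=N$.

\emph{Step 3: the contribution of $\CCC$.} In the disc, the product of the last two factors of \eqref{eq:K} is $1+O(1/t)$. There we also have $m=m_*+O(|p-p_*|/y+t^{-1}\log t)$, where $m_*=1,\kappa,\kappa^2,\lambda$, respectively; the last case uses \eqref{eq:b}. Substitute $p=p_*+yz/\sqrt t$. After multiplication by $N$, the remainder in \eqref{eq:taylor} becomes $O(|z|^3/\sqrt t)$ and the bound \eqref{eq:descent} becomes $-c\min\{|z|^2,\sqrt t\,|z|\}$. By \eqref{eq:bound}, the part of $\CCC$ outside the disc contributes $O(e^{-ct}|Z|)$. Evaluating the Gaussian integral in the disc, we get
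\begin{align*}
\int_{p\in\CCC}mK\dd s
&=2N(2\pi t)^{-\nu/2}(1+\zeta)^{\nu N}\sqrt{\frac{2\pi y}{\nu N}}\,\frac{e^{i\alpha/2}}{1+\zeta}\,\big(m_*+O(t^{-1/2})\big)\\
&=m_*Z+O(t^{-1/2}|Z|).
\end{align*}

\emph{Step 4: the contribution of the cuts.} For $0<q\le q_0$,
\[
\Re\phi(-q)=q\log\frac q{y(1+q)}-\log(1+q)\le\min\{q\log(q/y),\,-cq\}.
\]
The range $s\le-2$ corresponds to $x=Nq\ge3/2$. Separating the cases $x\le t/2$ and $x>t/2$, we find
\[
e^{\nu N\Re\phi(-q)}\le\min\{(x/t)^{\nu x},e^{-cx}\}\le Ct^{-3\nu/2}e^{-c'x}.
\]
By \eqref{eq:bound}, this range contributes $O(t^{-2\nu})$. Likewise, $\Re\phi(1+q)\le\log y+\min\{q\log q,-cq\}$ for $0<q\le B$. The range $s\ge N+1$ thus contributes $O(y^{\nu N-2}t^{-\nu/2}N^{-3\nu/2})=O(t^{-2\nu})$.

Two segments of length one remain. For $0<v<1$, we have
\[
b(-1-v)=\beta(v)+i\pi,\qquad b(N+v)=\beta(v)+(N+1+2v)\log y-i\pi,
\]
where $\beta$ is real and
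\[
e^{\beta(v)}=\frac{v\,\Gamma(N)\,y^{-1-v}}{\Gamma(1-v)\Gamma(N+1+v)}=\frac{v\,t^{-1-v}}{\Gamma(1-v)}\big(1+O(1/N)\big).
\]
Their contribution to \eqref{eq:rep} is
\begin{equation}\label{eq:ends}
\Im\int_0^1\Big[e^{i\pi\nu}m(-1-v)-(-1)^de^{-i\pi\nu}y^{\nu(N+1+2v)}m(N+v)\Big]\frac{e^{\nu\beta(v)}}{\sin\pi v}\dd v .
\end{equation}
Since $e^{\nu\beta(v)}/\sin\pi v=\pi^{-1}v^{\nu-1}t^{-\nu(1+v)}(1+O(v+1/N))$, we have
\[
L:=\int_0^1\frac{e^{\nu\beta(v)}}{\sin\pi v}\dd v=\frac{\Gamma(\nu)}{\pi(\nu t\log t)^\nu}\Big(1+O\Big(\frac1{\log t}\Big)\Big),
\]
and $L\sin\pi\nu=-R+O(\Delta)$. For $m=(s/t)^j$, the values of $m$ in \eqref{eq:ends} are real. Moreover, $m(-1-v)=O(1/t)$ if $j\ge1$, and $y^{\nu(N+1+2v)}m(N+v)=y^{\nu N}+O(1/N)$ for $j=0,1,2$. This gives the terms in $R$ in the statement, with error $O(\Delta)$. For $m=b/t$, we use $Ny^{\nu N}|\log y|\le1$ and $\int_0^1|\beta|e^{\nu\beta}\dd v/\sin\pi v=O(L\log t)$. The real part of $b$ is multiplied by $\sin\pi\nu$ in \eqref{eq:ends}, so that \eqref{eq:ends} is $O((R\log t+L)/t)$.

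\emph{Step 5: the errors.} Since $t^{-2\nu}=O(L/t)$, it remains to check that $L/t=O(\Delta)$. We have $R\ge c(2-\nu)L$, which settles the case $(2-\nu)t\ge c_2\log t$ for any fixed $c_2$. In the opposite case, we use $|1+\zeta|\ge1+y\cos\alpha\ge e^{-C(2-\nu)y}$. It gives $|Z|\ge ct^{-1/2}e^{-C(2-\nu)t}\ge c/t$ if $c_2$ is small, while $L/t=O(t^{-2})$.
\end{proof}

The first consequence of the lemma is a uniform version of the failure of hyperbolicity that \citet{km2026} prove for fixed $\nu\in(1,2)$.

\begin{proposition}\label{prop:gap}
For each $\delta\in(0,1/2)$, the set $\SSS_d\cap(1,2-\delta]$ is empty for all sufficiently large $d$.
\end{proposition}
\begin{proof}
If $\nu\in\SSS_d\cap(1,5/4)$, then one of the numbers $1+n(\nu-1)$, $n\in\mathbb N$, lies in $[5/4,3/2]$, and it belongs to $\SSS_d$ by Proposition~\ref{prop:basic}(ii). It is thus enough to exclude $\nu\in[5/4,2-\delta]$.

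For such $\nu$ and $y\le-\cos\alpha$, we have $|1+\zeta|^2\le1+y\cos\alpha$. Hence $|Z|+y^{\nu N}\le Ce^{-ct}$ and $R\ge ct^{-3}$ for $t>T$, with constants depending only on $\delta$. With $x=t^\nu$, Lemma~\ref{lem:asym} gives
\[
f(x):=-\GGG_{d,\nu}(-x/N^\nu)=\frac{\Gamma(\nu)|\sin\pi\nu|}{\pi x(\log x)^\nu}\Big(1+O\Big(\frac1{\log x}\Big)\Big).
\]
Fix a large $x_0$, depending only on $\delta$. For large $d$, the formula applies on $[x_0,3x_0]$. It shows that $f$ is positive there and that $f(2x_0)^2/(f(x_0)f(3x_0))$ is close to $3/4$. So $\log f$ is not concave, and $\nu\notin\SSS_d$ by Proposition~\ref{prop:basic}(iii).
\end{proof}

The second consequence describes the multiple zeros for $\nu$ near $2$. It will show that, as $\nu$ increases, zeros can join the real axis but cannot leave it.

\begin{proposition}\label{prop:collision}
Consider a sequence of triples $(d,\nu,y)$ with $d\to\infty$, $\nu\to2$, $\nu\le2$ and $y\in(0,1]$, such that $-y^\nu$ is a multiple zero of $\GGG_{d,\nu}$. Then $t\to\infty$, eventually $R>0$ and $y<-2\cos\alpha$, and
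\[
\frac ZR\to i,\qquad \frac{F_2}R\to-1,\qquad \frac{\partial_\nu F_0}{tR}\to\frac\pi2 .
\]
\end{proposition}
\begin{proof}
If $t$ were bounded along a subsequence, \eqref{eq:leroy} would give a multiple zero of $\sum_k(-x)^k/(k!)^2=J_0(2\sqrt x)$. The zeros of the Bessel function $J_0$ are simple, so $t\to\infty$.

The bounds on $\kappa$ imply $|\Im Z|+|\Im(\kappa Z)|\ge c|Z|$. Since $F_0=F_1=0$, Lemma~\ref{lem:asym} yields $0<|Z|\le CR\le Ct^{-\nu}$ eventually. By the definition of $Z$, this forces $|1+\zeta|<1$, that is, $y<-2\cos\alpha$. In particular, $y\to0$, $\kappa\to i$ and $\lambda\to i+\pi/2$. The equations $F_0=F_1=0$ now read $\Im Z=R+o(R)$ and $\Re Z=o(R)$. Hence $Z/R\to i$, and the other two limits follow from the lemma.
\end{proof}

These propositions lead to the main result.

\begin{theorem}\label{thm:main}
Let $r\in(0,1)$, $\nu\in\RR$, $W\sim\text{CMB}_d(r,\nu)$ and $\II\sim\text{CMMB}_d(r,\nu)$.
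\begin{enumerate}
\item[(i)] For every $d\ge2$, both $W$ and $\II$ are SR if $\nu\ge\frac4\pi\arctan\sqrt{2d}$.
\item[(ii)] There is an absolute constant $d_0$ and, for each $d\ge d_0$, a number $\nu_d\in(1,2)$ depending only on $d$, such that each of $W$ and $\II$ is SR if and only if $\nu=1$ or $\nu\ge\nu_d$.
\item[(iii)] As $d\to\infty$,
\[
\frac{\pi^2}4\,d\,(2-\nu_d)^2=5\log d+9\log\log d+\log\frac{5\pi^2}{1024}+o(1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Proposition~\ref{prop:alld}.

(ii) There are $\delta\in(0,1/2)$ and $d_1$ such that, for $d\ge d_1$ and $\nu\in[2-\delta,2]$, we have $F_2<0<\partial_\nu F_0$ at every multiple zero in $[-1,0)$. Otherwise, we could form a sequence contradicting Proposition~\ref{prop:collision}. At such a zero, with parameters $(y_0,\nu_0)$, we have $\partial_y^2F_0=(\nu_0N)^2F_2<0$, so the zero is exactly double. By the implicit function theorem, the nearby solutions of $F_0=0$ form a curve
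\[
\nu-\nu_0=A(y-y_0)^2+O(|y-y_0|^3),\qquad A>0.
\]
The double zero therefore splits into two real zeros when $\nu$ increases. By the symmetry $z\mapsto1/z$, the same holds in $(-\infty,-1)$. Simple real zeros stay real under small changes of $\nu$.

It follows that $\SSS_d$ contains a right neighbourhood of each of its points in $[2-\delta,2]$. Since $\SSS_d$ is closed, it contains $[\nu_0,2]$ whenever $\nu_0\in\SSS_d\cap[2-\delta,2]$. Together with Propositions~\ref{prop:basic}(i), \ref{prop:alld} and \ref{prop:gap}, this gives $\SSS_d=\{1\}\cup[\nu_d,\infty)$ for large $d$, with $2-\delta<\nu_d\le\bar\nu_d$.

(iii) Write $\nu=2-\eps$. For any fixed $C$, consider the range $0<\eps\le C\sqrt{(\log N)/N}$ and $3\le t\le C\sqrt{N\log N}$. Since $\cos\alpha=-\pi\eps/4+O(\eps^2)$, in this range
\[
(\nu N-1)\log|1+\zeta|=-\frac{\pi\eps t}2+\frac{t^2}N+o(1).
\]
Also $t^\eps\to1$. Hence, uniformly,
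\begin{equation}\label{eq:Psi}
\frac{|Z|}R\sim\Psi(\eps,t):=\frac{4t^{3/2}(\log t)^2}{\sqrt\pi\,\eps}\exp\Big(-\frac{\pi\eps t}2+\frac{t^2}N\Big).
\end{equation}
For fixed $a\in\RR$ and large $N$, define $\eps_a>0$ and $t_a$ by
\[
\frac{\pi^2}4N\eps_a^2=5\log N+9\log\log N+\log\frac{5\pi^2}{1024}+4a,
\qquad t_a=\frac{\pi N\eps_a}4 .
\]
Then $t_a^2/N\sim\frac54\log N$, and
\begin{equation}\label{eq:Psia}
\Psi(\eps_a,t_a)=\sqrt\pi\,Nt_a^{1/2}(\log t_a)^2e^{-t_a^2/N}\longrightarrow e^{-a}.
\end{equation}
It suffices to prove, for large $d$, that $2-\nu_d<\eps_a$ if $a>0$ and that $2-\nu_d>\eps_a$ if $a<0$. Indeed, replacing $N$ by $d$ then affects only the term $o(1)$.

Let $a>0$, $\nu=2-\eps_a$ and $t=t_a+h$, with $|h|\le2\pi$. Uniformly in $h$, we have $R(t)/R(t_a)\to1$, $|Z|/R\to e^{-a}$ and, by \eqref{eq:dlogZ}, $\arg Z(t)-\arg Z(t_a)\to2h$. Lemma~\ref{lem:asym} gives
\[
-\frac{F_0}{R(t_a)}=1-e^{-a}\sin\big(\arg Z(t_a)+2h\big)+o(1).
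\]
Thus $F_0$ has no zero on this interval, and there are three points in it such that $|F_0|$ is strictly smallest at the middle one. By Proposition~\ref{prop:basic}(iii), $\nu\notin\SSS_d$. So $2-\nu_d<\eps_a$.

Let now $a<0$. For $t=\tau t_a\ge3$,
\[
\log\frac{\Psi(\eps_a,t)}{\Psi(\eps_a,t_a)}=\frac32\log\tau+2\log\frac{\log t}{\log t_a}+\frac{t_a^2}N(1-\tau)^2 .
\]
For $\tau\ge1$, this is non-negative. For $1/10\le\tau\le1$, it is at least $-C(1-\tau)+(1-\tau)^2\log N\ge-C^2/(4\log N)$. For $\tau\le1/10$, it is at least $(-\frac34+\frac{81}{100}\cdot\frac54+o(1))\log N>0$. Since $\Psi$ decreases in $\eps$, \eqref{eq:Psia} gives
\begin{equation}\label{eq:inf}
\inf\{\Psi(\eps,t):\ 0<\eps\le\eps_a,\ t\ge3\}\longrightarrow e^{-a}>1 .
\end{equation}
The hyperbolic polynomial $\GGG_{d,\nu_d}$ has a multiple zero, since otherwise $\nu_d$ would be interior to $\SSS_d$. By symmetry, it has one in $[-1,0)$. Suppose that $2-\nu_d\le\eps_a$ for infinitely many $d$. By Proposition~\ref{prop:collision}, these zeros satisfy $t\to\infty$, $t=O(N\eps_a)$ and $|Z|/R\to1$. This contradicts \eqref{eq:Psi} and \eqref{eq:inf}.
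\end{proof}

\citet{cossette2026} show that the CMMB distributions with a given marginal mean form a chain in the supermodular order, indexed by $\nu$. For $d\ge d_0$, Theorem~\ref{thm:main} identifies the SR members of this chain. They are the independent distribution and the whole part of the chain from $\nu_d$ towards extreme negative dependence.

\section{Extensions and further research}\label{sec:ext}

This section gives two further applications of the tools above. The first measures how far the pgf is from being hyperbolic for fixed $\nu<2$. The second concerns trials with more than two outcomes.

\subsection{The number of real zeros}

Let $n_d(\nu)$ be the number of real zeros of $\GGG_{d,\nu}$, counted with multiplicity.

\begin{theorem}\label{thm:count}
Fix $\nu\in(1,2)$ and let $d\to\infty$. If $\nu<3/2$, then $n_d(\nu)=O(1)$. If $\nu\ge3/2$, then
\[
n_d(\nu)=(2\nu-3)d+\frac{|\tan(\pi/\nu)|}\pi\big((\nu+1)\log d+2\nu\log\log d\big)+O(1).
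\]
The implied constants depend on $\nu$.
\end{theorem}
\begin{proof}
Let $T$ be a large constant. By \eqref{eq:leroy} and Hurwitz's theorem, there are $O(1)$ zeros with $t\le T$. Put $\rho=|Z|/R$ and $y_c=-2\cos\alpha$, so that $y_c\le1$ if and only if $\nu\ge3/2$. For a constant $C_\nu$,
\begin{equation}\label{eq:rho}
\log\rho=\frac{\nu N-1}2\log\big(1-y(y_c-y)\big)+\frac{\nu+1}2\log t+\nu\log\log t+C_\nu .
\end{equation}

If $\nu<3/2$, then $\rho\le Ce^{-ct}$ for $T<t\le N$. By Lemma~\ref{lem:asym}, $F_0<0$ where $y^{\nu N}\le1/2$, and $F_1\ne0$ on the remaining interval. So there is at most one zero with $T<t\le N$, and the first claim follows by symmetry.

Let $\nu\ge3/2$. By \eqref{eq:rho}, $\rho<1/4$ for $T<t\le\frac34Ny_c$. For larger $t\le N$, \eqref{eq:dlogZ} shows that the $t$-derivatives of $\log\rho$, $\arg Z$ and $\arg(\kappa Z)$ lie between positive constants. At $y=y_c$, we have $1+\zeta=e^{i(2\alpha-\pi)}$, $\kappa=e^{i(\pi-\alpha)}$ and $\log\rho=\ell+O(1)$, where
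\[
\ell=\frac{\nu+1}2\log N+\nu\log\log N .
\]
Let $t_-<t_+$ be the points of $(T,N]$ at which $\rho=1/4$ and $\rho=4$. Then $t_+-t_-=O(1)$, and $Ny_c-t_-$ is of exact order $\log N$. On $[t_-,Ny_c]$, we have $\kappa=e^{i(\pi-\alpha)}+O(N^{-1}\log N)$, so $\arg Z$ increases there by $\ell\,|\tan\alpha|+O(1)$. On $[Ny_c,N]$, it increases by $(\nu N-1)(\pi-3\alpha/2)$. The total increment on $[t_-,N]$ is therefore
\[
\Theta=\pi\big(\nu-\tfrac32\big)N+\ell\,|\tan\alpha|+O(1).
\]

We now apply Lemma~\ref{lem:asym}. On $(T,t_-]$, we have $\rho\le1/4$ and $y^{\nu N}\le e^{-\nu(N-t)}\to0$, so $F_0$ has no zero. On $[t_+,N]$, the sign of $F_0$ is that of $\Im Z$ whenever $\Re Z=0$. This gives at least $\Theta/\pi-O(1)$ distinct zeros.

For the upper bound, note that $y^{\nu N}/\rho\le4e^{-c(N-t_-)}\to0$ on $[t_-,N]$. Hence $F_j=\Im(\kappa^jZ)+o(|Z|)$ there, for $j=1,2$. The zeros of $F_1$ thus lie in the $\Theta/\pi+O(1)$ intervals on which $\arg(\kappa Z)$ is within a small fixed distance of a multiple of $\pi$. On each of them $F_2\neq0$, because $\Im\kappa\ge c$. Each interval therefore contains at most one zero of $F_1$, and this zero is simple. By Rolle's theorem, $F_0$ has at most $\Theta/\pi+O(1)$ zeros on $[t_-,N]$, counted with multiplicity. By symmetry, $n_d(\nu)=2\Theta/\pi+O(1)$.
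\end{proof}

\subsection{More than two categories}

The Conway--Maxwell-multinomial distribution \citep{kadane2018} gives to each vector $(k_1,\dots,k_n)$ of non-negative integers with sum $d$ a mass proportional to $\binom d{k_1,\dots,k_n}^\nu r_1^{k_1}\cdots r_n^{k_n}$, where $r_1,\dots,r_n>0$. The bound in Theorem~\ref{thm:main}(i) extends to this family.

\begin{corollary}
If $\nu\ge\frac4\pi\arctan\sqrt{2d}$, the pgf of the Conway--Maxwell-multinomial distribution is stable for every number $n$ of categories.
\end{corollary}
\begin{proof}
Up to a constant, the pgf is the image of the stable polynomial $(r_1z_1+\dots+r_nz_n)^d$ under the linear operator that divides $z_1^{k_1}\cdots z_n^{k_n}$ by $(k_1!\cdots k_n!)^{\nu-1}$. By Theorem~1.1 in \citet{bb2009}, a linear operator on polynomials of degree at most $d$ in each variable maps stable polynomials to stable polynomials or to zero, provided that its image of $\prod_i(z_i+w_i)^d$ is stable in all $2n$ variables. Here that image is $\prod_{i=1}^n\prod_{j=1}^d(w_i+z_i/x_j)$, where the $x_j$ are the zeros of $Q_{d,\nu-1}$. They are positive by Proposition~\ref{prop:alld}, so the image is stable.
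\end{proof}

Two questions remain open. We have not proved that $\SSS_d$ is the union of $\{1\}$ and a half-line when $d<d_0$, and we have not determined the sharp range of $\nu$ for three or more categories.

\end{document}
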